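\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\prt}{\partial}
\newcommand{\Om}{\Omega}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\cR}{\mathcal R}

\begin{document}
\begin{frontmatter}

\title{Existence and shallow water limit for nonlinear water waves driven by an accelerating piston}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two dimensional irrotational water waves, with gravity and without surface tension, in a flat tank whose left wall is a vertical piston starting smoothly from rest. Fix a time interval on which the nonlinear shallow water equations with this piston have a smooth solution of positive depth, of any amplitude. For small values of the shallowness parameter $\mu$, we prove that the free surface Euler equations have a regular solution on this interval if and only if the acceleration of the piston is never negative. Regular means that the velocity is log-Lipschitz, that its first two material derivatives are $\frac12$-H\"older in space and that the Taylor sign condition holds. When it exists, this solution is unique and lies within $O(\mu)$ of the shallow water solution in $L^2$. Unless the piston stays at rest, its contact angle leaves the value $\pi/2$ and its velocity gradient is not in $L^1_tL^\infty$. For accelerations of arbitrary sign, existence and the error estimate hold once an exponentially small pressure is applied next to the contact point.
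\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and main results}\label{intro}

This work concerns the waves produced in a shallow tank by pushing one of its end walls. The tank has length $\pi L$, the water at rest has depth $h_0$, and we set
$$\mu=\frac{h_0^2}{L^2},\qquad \eps=\sqrt\mu .$$
In the absence of lateral walls, the water waves equations are known to converge to the nonlinear shallow water equations as $\mu\to0$, see Alvarez-Samaniego and Lannes \cite{ASL}, Iguchi \cite{Iguchi} and the book \cite{LannesBook}. For a tank with a wave maker, Su \cite{Su} proved that the \emph{linearized} system of \cite{STW} converges to the wave equation with Neumann boundary control. Here we treat the nonlinear problem, in which the wave maker is a rigid wall that may travel a distance comparable to $L$.

We measure both coordinates in units of $L$ and time in units of $L/\sqrt{gh_0}$, so that the depth at rest is $\eps$ and gravity is $1/\eps$. The piston is located at $x=P(t)$ and its acceleration is $a=P''$. We always assume that
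\begin{equation}\label{P}
P\in C^\infty(\mathbb R),\qquad P=0\ \text{ on }(-\infty,0],\qquad P<\pi\ \text{ on }[0,T].
\end{equation}
The water occupies the domain
$$\Om(t)=\{(x,y)\ |\ P(t)<x<\pi,\ 0<y<h(t,x)\},\qquad h=\eps(1+\zeta_\mu),$$
whose top boundary is denoted by $\Gamma(t)$. With $D_t=\prt_t+U\cdot\nabla$, the velocity $U=(u,v)$ and the pressure $p$ satisfy
\begin{equation}\label{E}
\left\{\begin{aligned}
&D_tU+\nabla p+\eps^{-1}e_2=0,\quad \dv U=\curl U=0 &&\text{in }\Om(t),\\
&h_t+uh_x=v,\quad p=0&&\text{on }\Gamma(t),\\
&u|_{x=P(t)}=P'(t),\quad u|_{x=\pi}=0,\quad v|_{y=0}=0,\\
&h=\eps,\quad U=0&&\text{for }t\leq0 .
\end{aligned}\right.
\end{equation}

The difficulty lies at the point where the surface meets the piston. If $\nabla p$ is continuous there, then $p_x=-a$ and $p_x+h_xp_y=0$. The surface therefore cannot stay orthogonal to an accelerating wall, and reflection in the wall produces a crest with a corner of varying angle. This singularity has long been studied by linearization and by matched asymptotics, see Roberts \cite{Roberts}, Joo, Schultz and Messiter \cite{JSM}, King and Needham \cite{KN}, and Gallagher, Needham and Billingham \cite{GNB}, who compare advancing and retreating plates.

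We recall the closest rigorous results. Alazard, Burq and Zuily \cite{ABZ} solved the Cauchy problem for fixed vertical walls and right contact angles. De Poyferr\'e \cite{dP} obtained a priori estimates for angles smaller than $\pi/3$. Kinsey and Wu \cite{KW} and Wu \cite{Wu} treated angled crests, whose angle is constant by a result of Agrawal \cite{Agrawal}, and C\'ordoba, Enciso and Grubic \cite{CEG} constructed sharp crests of varying angle. At all these crests the pressure gradient vanishes, whereas it is nearly hydrostatic in our problem. With surface tension, Ming and Wang \cite{MW} proved local well-posedness for acute angles. On the asymptotic side, Iguchi and Lannes \cite{IL} studied a piston within the shallow water model, and Paulsen \cite{Paulsen} studied the linear shallow water limit over a discontinuous bottom. We know of no earlier existence theorem for \eqref{E} with $P\not\equiv0$.

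The expected limit of \eqref{E} is the classical piston problem (see Stoker \cite[Chapter 10]{Stoker}) on the interval $P(t)<x<\pi$:
\begin{equation}\label{SW}
\left\{\begin{aligned}
&\zeta_t+((1+\zeta)\bar u)_x=0,\qquad \bar u_t+\bar u\bar u_x+\zeta_x=0,\\
&\bar u(t,P(t))=P'(t),\qquad \bar u(t,\pi)=0,\\
&\zeta=\bar u=0\quad\text{for }t\leq0 .
\end{aligned}\right.
\end{equation}
These equations imply $\zeta_x(t,P(t))=-a(t)$, and their linearization is the limit system of \cite{Su}. They have a smooth solution for short times, which typically ends with the formation of a bore.

We use two notions of solution. A \emph{solution} of \eqref{E} on $[0,T]$ is a triple $(h,U,p)$ such that $h$ is positive and Lipschitz, $U\in W^{1,4}$ and $p$ is Lipschitz in the space-time fluid domain, and the equations hold almost everywhere. A solution is \emph{regular} if, in addition,
\begin{itemize}
\item $|U(t,z)-U(t,z')|\leq C|z-z'|\log(2+|z-z'|^{-1})$, with $C$ independent of $t$;
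\item the derivatives $D_tU$ and $D_t^2U$ along particle paths exist, are continuous up to the boundary, and are bounded in $C^{1/2}(\Om(t))$ uniformly in $t$;
\item $p_y<0$ on $\overline{\Gamma(t)}$ (the Taylor sign condition).
\end{itemize}
For a regular solution $h_x=-p_x/p_y$, so that $h$ is of class $C^1$ and each $\Gamma(t)$ is of class $C^{1,1/2}$ up to the walls.

Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{P}, and assume that \eqref{SW} has a $C^\infty$ solution on $[0,T]$ with $1+\zeta>0$. There exist $\mu_0,C>0$ such that, for $0<\mu<\mu_0$, the system \eqref{E} has a regular solution on $[0,T]$ if and only if $P''\geq0$ on $[0,T]$. In that case:
\begin{enumerate}
\item[\rm(i)] This is the only solution of \eqref{E} on $[0,T]$, regular or not.
\item[\rm(ii)] For every $t\in[0,T]$,
\begin{equation}\label{rate}
\int_{P(t)}^\pi|\zeta_\mu-\zeta|^2\,\dd x+\frac1\eps\int_{\Om(t)}|u-\bar u|^2\,\dd x\,\dd y\leq C\mu^2 .
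\end{equation}
\item[\rm(iii)] We have $\prt_x\zeta_\mu(t,P(t))=-(1+O(\mu))P''(t)$. Unless $P=0$ on $[0,T]$,
$$\int_0^T\|\nabla U\|_{L^\infty(\Om(t))}\,\dd t=\infty .$$
\end{enumerate}
\end{theorem}

No smallness is required of $P$ or $T$. By (iii), the solution lies outside every theory in which the velocity is Lipschitz. The sign condition appears neither in the linearized system nor in \eqref{SW}. It says that the contact angle is never obtuse, and the next result shows that it only matters on an exponentially small scale.

\begin{theorem}\label{main2}
Under the assumptions of Theorem {\rm\ref{main}}, let $P''$ have arbitrary sign and let $\nu=e^{-1/\sqrt\mu}$. Replace the condition $p=0$ in \eqref{E} by $p=q$, where $q$ is the pressure \eqref{q} below, which has size $O(\nu)$ and vanishes for $x\geq P(t)+\nu$. For small $\mu$, the resulting system has a $C^\infty$ solution on $[0,T]$ which satisfies \eqref{rate}.
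\end{theorem}

The proof rounds off the corner at a scale $\nu$ by means of $q$. The main new estimate is
$$\|\nabla U\|_\infty\leq C(1+\eps\log(1/\nu)),$$
which we obtain from a one-sided barrier for the angle of the surface. It allows the energies of high material derivatives to grow only like a small power of $1/\nu$. Solutions at the scales $\nu$ and $\nu/2$ differ by a fixed positive power of $\nu$, so interpolation and summation give bounds independent of $\nu$.

Several tools are borrowed. Reflection in the walls is used in \cite{ABZ}. Differentiating only in time near a corner is the strategy of \cite{dP}, and our energy is of the type introduced by Christodoulou and Lindblad \cite{CL}. The relative energy method goes back to Dafermos \cite{Dafermos}. The small losses are in the spirit of Bahouri and Chemin \cite{BC}, and the comparison of regularized solutions is in that of Bona and Smith \cite{BS}. A differential equation for the angle of a corner, in the case of a $C^1$ velocity, appears in \cite{CEG}.

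Section \ref{s2} introduces the regularized system. Sections \ref{s3} and \ref{s4} contain the elliptic estimates and the energy estimates. Both theorems are proved in Section \ref{s5}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The regularized system}\label{s2}

Fix $\rho\in C^\infty[0,\infty)$ with $\rho'=-1$ near $0$, $\rho'\geq-1$ everywhere and $\rho=0$ on $[1,\infty)$. For small $\nu>0$ we set
\begin{equation}\label{q}
q(t,x)=\nu a(t)\rho(r),\qquad r=\frac{x-P(t)}\nu .
\end{equation}
We denote by $(E_\nu)$ the system \eqref{E} with $p=q$ on $\Gamma(t)$.

A solution is called \emph{smooth} if $h$ and $U$ are $C^\infty$ after reflection in the walls and in the bottom. Here $h$ and $v$ are even across the walls, $u-P'$ is odd across the piston and $u$ is odd across $x=\pi$. Across the bottom, $u$ is even and $v$ is odd. The reflected domain $D=\{|y|<h\}$ is periodic in $x$. We put
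$$b=1+\eps D_tv=-\eps p_y .$$

\subsection{Local existence}

\begin{proposition}\label{local}
Let $0\leq t_0<T$. A smooth solution of $(E_\nu)$ on $(-\infty,t_0]$ with $b>0$ on $\overline{\Gamma(t_0)}$ extends smoothly beyond $t_0$.
\end{proposition}

\begin{proof}
We reduce the problem to the scheme of Lannes \cite{Lannes05}. Let $\lambda=1-P/\pi$ and $\varsigma=\lambda'/\lambda$, and set $x=\pi+\lambda\hat x$, $y=\lambda\hat y$, $h=\lambda\eta$. Write the velocity potential as
$$\tfrac\varsigma2\left((x-\pi)^2-y^2\right)+\hat\phi .$$
Then $\hat\phi$ is harmonic and has zero normal derivative on the walls and the bottom. Let $\psi$ be its trace on the surface. We regard $\eta$ and $\psi$ as even $2\pi$-periodic functions of $\hat x$. Let $G=G[\eta]$ be the Dirichlet to Neumann map of $\{0<\hat y<\eta\}$, and put
$$Z=\frac{G\psi+\eta_{\hat x}\psi_{\hat x}}{1+\eta_{\hat x}^2},\qquad V=\psi_{\hat x}-Z\eta_{\hat x}.$$
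The kinematic condition and Bernoulli's law become
\begin{equation}\label{ZCS}
\eta_t-\frac{G\psi}{\lambda^2}+2\varsigma\eta=0,\qquad
\psi_t+\frac{\psi_{\hat x}^2-(1+\eta_{\hat x}^2)Z^2}{2\lambda^2}+\Phi=0,
\end{equation}
where
$$\Phi(t,\hat x,\eta)=\frac{\lambda\eta}\eps+\frac12(\varsigma^2-\varsigma')\lambda^2\eta^2+\frac12\lambda\lambda''\hat x^2+q\qquad(-\pi\leq\hat x\leq0).$$
At $\hat x=-\pi$ the linear part of the third term is $a(x-P)$, and it cancels that of $q$. Hence the even periodic extension of $\Phi$ is smooth.

We use three facts from \cite[Section 3]{Lannes05}, whose proofs apply equally to periodic functions. The map $(\eta,\psi)\mapsto G\psi$ is smooth and tame on $\{\eta>0\}$. Its derivative with respect to $\eta$ is $\dot\eta\mapsto-G(Z\dot\eta)-(V\dot\eta)_{\hat x}$. The operator $G-J$, with $J=(1-\prt_{\hat x}^2)^{1/2}$, has order zero, with tame bounds.

In the unknowns $\dot\eta$ and $\varphi=\dot\psi-Z\dot\eta$, the linearization of \eqref{ZCS} at any $(\eta,\psi)$, with right-hand side $(f_1,f_2)$, is
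$$\dot\eta_t+\frac{(V\dot\eta)_{\hat x}-G\varphi}{\lambda^2}+2\varsigma\dot\eta=f_1,\qquad
\varphi_t+\frac{V\varphi_{\hat x}}{\lambda^2}+\mathfrak b\dot\eta=f_2-Zf_1 ,$$
where $\mathfrak b=\Phi_\eta+Z_t+\lambda^{-2}VZ_{\hat x}-2\varsigma Z$. On a solution $v=Z/\lambda-\varsigma h$ on the surface, which gives $\mathfrak b=\lambda b/\eps$. If $\mathfrak b>0$, we differentiate
$$\int\left(\mathfrak b|\prt_{\hat x}^k\dot\eta|^2+\lambda^{-2}|J^{1/2}\prt_{\hat x}^k\varphi|^2\right)\dd\hat x .$$
The two principal terms cancel up to $[\prt_{\hat x}^k,\mathfrak b]\dot\eta$, which is controlled in $H^1$. The usual commutator estimates then give unique solvability with tame estimates, as in \cite[Section 4]{Lannes05}.

By the Nash--Moser theorem \cite[III.1.1.1]{Hamilton}, a smooth tame map whose derivative has a smooth tame family of inverses is locally invertible. This applies to the map sending $(\eta,\psi)$, with $\eta,\mathfrak b>0$ on $[t_0,t_1]$, to its value at $t_0$ and the left-hand sides of \eqref{ZCS}. By Borel's lemma, for $t_1$ close to $t_0$ there is such a pair with the given data whose residual is flat at $t_0$. Small forward time translates of this residual, extended by zero, are in the range. A preimage solves \eqref{ZCS} near $t_0$.
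\end{proof}

\subsection{Lagrangian form of the equations}

Let $X=(x,y)$ be the position of a particle. A numerical subscript denotes a material derivative: $X_j=(x_j,y_j)=D_t^jX$, so that $X_1=U$. These are functions on $\Om(t)$ or, equivalently, on $\Om(0)$ through the flow. In the latter variables $D_t=\prt_t$ commutes with the spatial differential $\dd$. For $j\geq1$ we have $x_j=P^{(j)}$ on the piston, $x_j=0$ on $x=\pi$ and $y_j=0$ on the bottom. Set
$$B=y+\eps(p-q),\qquad K=(\kappa,y_2),\qquad\kappa=x_2+a\rho'(r).$$
On $\Gamma$ we write $s=h_x$, $n=(-s,1)$ and $\prt_\tau=\prt_x+s\prt_y$. Euler's equation reads $\dd B=-\eps K\cdot\dd X$, and $B=y$ on $\Gamma$. Consequently
\begin{equation}\label{slope}
s=-\frac{\eps\kappa}b,\qquad e_2+\eps K=bn,\qquad B_j=y_j\qquad\text{on }\Gamma .
\end{equation}
We differentiate in time the conservation of $\dd x\wedge\dd y$, Euler's equation, and the relation $\dd y=s\,\dd x$ along $\Gamma$. For $j\geq1$ this gives
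\begin{gather}
\sum_{i=0}^j\binom ji\dd x_i\wedge\dd y_{j-i}=0,\qquad
\dd B_j=-\eps\sum_{i=0}^j\binom jiK_{j-i}\cdot\dd X_i,\label{lag1}\\
\prt_\tau y_j=\sum_{i=0}^j\binom jis_{j-i}\,\prt_\tau x_i\qquad\text{on }\Gamma .\label{lag2}
\end{gather}
We treat in the same way the irrotationality condition $\dd x_1\wedge\dd x+\dd y_1\wedge\dd y=0$. It follows that
\begin{equation}\label{divcurl}
\dv X_j,\ \curl X_j\ \text{ are sums of bilinear terms in }(\nabla X_i,\nabla X_{j-i}),\ \ 0<i<j .
\end{equation}
Finally, $K_j-X_{j+2}$ is a linear combination of the vectors
\begin{equation}\label{Kj}
a^{(l)}\rho^{(1+k)}(r)\,r_{i_1}\cdots r_{i_k}\,e_1,\qquad l+i_1+\dots+i_k=j,
\end{equation}
where $r_i=(x_i-P^{(i)})/\nu$ and $i\geq1$. Only the region $r\leq1$ matters, so we multiply each $r_i$ by a fixed cut-off in $r$, equal to $1$ on $[0,1]$, without changing the notation.

\subsection{The a priori assumption}

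We call $\nu$ \emph{admissible} if $0<\nu\leq\eps^4$ and if either $a\geq0$ on $[0,T]$ or $\nu\geq e^{-1/\eps}$. We use the norms
$$\|f\|_m^m=\frac1\eps\int_\Om|f|^m,\qquad |f|_m^m=\int_P^\pi|f(x,h(x))|^m\dd x,\qquad
\|f\|_\sharp=\|f\|_\infty+\nu^{1/2}[f]_{C^{1/2}(\Om)},$$
and $|f|_\sharp$ is the analogue of the last one on $\Gamma$.

In Sections \ref{s3} and \ref{s4}, $\nu$ is admissible, $\eps$ is small, and we consider a smooth solution of $(E_\nu)$ on $(-\infty,T_*)$, $T_*\leq T$, such that
\begin{equation}\label{H}
\frac1M\leq\frac h\eps\leq M,\qquad
\mathcal N:=\sup_{t<T_*}\ \max_{1\leq j\leq20}\ \max\left\{\|X_j\|_\infty,\ \eps^{-1}|y_j|_\infty\right\}\leq M .
\end{equation}
By \eqref{slope}, $b=1+O(\eps^2)$ on $\Gamma$ and $|s|\leq C\eps$. Constants may depend on $M,P,T,\rho$, but not on $\eps,\nu,T_*$.

A quantity is called \emph{mild} if, for each $\sigma>0$, it is bounded by $C_\sigma\nu^{-\sigma}$ whenever $\eps\leq\eps_\sigma$, uniformly in $\nu$ and $t$. Sums and products of mild quantities are mild. We write $\cR$ for any mild quantity.

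%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Elliptic estimates}\label{s3}

Time is fixed in this section. For $2\leq m<\infty$ we have
\begin{equation}\label{sob}
\begin{aligned}
\|f\|_m+|f|_m&\leq C_m\left(\min\{\|f\|_2,|f|_2\}+\|\nabla f\|_2\right),\\
\|f\|_{C^{1/2}(\Om)}&\leq C\left(\min\{\|f\|_4,|f|_4\}+\|\nabla f\|_4\right).
\end{aligned}
\end{equation}
These are the Sobolev inequalities in the variables $(x,y/h)$, together with Morrey's inequality on pieces of diameter $O(\eps)$ for points on the same vertical. Integrating from the piston along the curves $y/h={\rm const}$, we also get
\begin{equation}\label{ri}
\|r_i\|_m\leq C\|\nabla X_i\|_m,\qquad\|r_i\|_\sharp\leq C\|\nabla X_i\|_\infty .
\end{equation}

\subsection{Space derivatives in terms of time derivatives}

Put $g_i=|\nabla X_i|+|r_i|+|X_{i+2}|$. Let $\mathcal P_j$ be the sum of all products $g_{i_1}\cdots g_{i_k}$, including the empty one, with $1\leq i_l<j$ and $i_1+\dots+i_k\leq j$.

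\begin{lemma}\label{Lp}
For $2\leq m<\infty$ there is $\eps_m>0$ such that, for $\eps\leq\eps_m$ and all $j\geq1$,
\begin{equation}\label{ell1}
\|\nabla X_j\|_m+\eps^{-1}\|\nabla B_j\|_m\leq C_{j,m}\left(\eps^{-1}|y_j|_m+\|X_{j+2}\|_m+\|\mathcal P_j\|_m\right).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{lap}
\Delta y_j=\prt_x\curl X_j+\prt_y\dv X_j,
\end{equation}
and $y_j-yB_j/h$ vanishes on $\Gamma$ and on the bottom. We extend this function evenly across the walls. The change of variables $(\int\dd x/h,\,y/h)$ has differential $h^{-1}(I+O(\eps))$. It maps the fluid onto a periodic strip of width one, and turns $\Delta$ into a divergence form operator with coefficients $I+O(\eps)$. The $W^{1,m}$ estimate for the Dirichlet Laplacian on this strip is uniform in the period and is stable under such a perturbation. Since $\|B_j\|_m\leq C(|y_j|_m+\eps\|\nabla B_j\|_m)$, and since $\nabla x_j$ is determined by $\nabla y_j$, $\dv X_j$ and $\curl X_j$, we obtain
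$$\|\nabla X_j\|_m\leq C_m\left(\|\dv X_j\|_m+\|\curl X_j\|_m+\|\nabla B_j\|_m+\eps^{-1}|y_j|_m\right).$$
By \eqref{lag1}, \eqref{Kj} and \eqref{ri},
$$\eps^{-1}\|\nabla B_j\|_m\leq C\|\nabla X_j\|_m+\|X_{j+2}\|_m+C_j\|\mathcal P_j\|_m,$$
where $C$ does not depend on $j$. We conclude by \eqref{divcurl} and absorption.
\end{proof}

Induction on $j$ and H\"older's inequality, which involve finitely many exponents, now show that for each $m$ and for $\eps$ small enough,
\begin{equation}\label{unif}
\|\nabla X_j\|_m+\eps^{-1}\|\nabla B_j\|_m+\|X_j\|_{C^{1/2}}\leq C_m\qquad(1\leq j\leq18).
\end{equation}
In particular $\|K\|_\sharp\leq C$ and $|s|_\sharp\leq C\eps$.

\begin{lemma}\label{Sch}
For $\eps$ small, independently of $j\geq1$ and $m\geq4$,
\begin{multline}\label{ell2}
\|\nabla X_j\|_\sharp+\eps^{-1}|\prt_\tau y_j|_\sharp\leq C\nu^{-2/m}\|\nabla X_j\|_m\\
+C_j\Big(1+\sum_{i<j}\|\nabla X_i\|_\sharp+\sum_{i\leq j+2}\|X_i\|_\sharp\Big)^j .
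\end{multline}
\end{lemma}

\begin{proof}
At the scale $\nu$, the boundary of $D$ is uniformly $C^{1,1/2}$. We apply the local Schauder estimate for the Dirichlet problem \cite[Section 8.11]{GT} to \eqref{lap} in discs of radius $\nu$. By Morrey's inequality the oscillation of $y_j$ in such a disc is at most $C\nu^{1-2/m}\|\nabla X_j\|_m$. Hence
$$\|\nabla X_j\|_\sharp\leq C\left(\|\dv X_j\|_\sharp+\|\curl X_j\|_\sharp+|\prt_\tau y_j|_\sharp+\nu^{-2/m}\|\nabla X_j\|_m\right).$$
Each term on the right of \eqref{lag2} carries a factor $\eps$, by \eqref{slope}. Only two of them involve $\nabla X_j$ or $r_j$, namely $s\,\prt_\tau x_j$ and the term $-\eps a\rho''r_j/b$ of $s_j$. They are bounded by $C\eps\|\nabla X_j\|_\sharp$, with $C$ independent of $j$, and can be absorbed. The other terms are estimated by \eqref{divcurl}, \eqref{Kj} and \eqref{ri}.
\end{proof}

\subsection{A logarithmic bound for the velocity gradient}

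The next result is the only place in the existence proof where the sign of $a$ is used.

\begin{proposition}\label{log}
The quantity $\Lambda=1+\|\nabla U\|_\infty$ satisfies
$$\Lambda\leq C\left(1+\eps\log(1/\nu)\right).$$
In particular, $\exp(C'\int_0^t\Lambda)$ is mild for every constant $C'$.
\end{proposition}

\begin{proof}
We write $z=x+\ii y$ and $d=h(x)-y$, and we let $c=P+\ii h(P)$ be the contact point. Let $\theta$ be harmonic in $\Om$, equal to $\arctan s$ on $\Gamma$ and to zero on the rest of the boundary. It extends to $D$ by odd reflections, and $|\theta|\leq C\eps$. Choose $A$ so that $\Theta=A+\ii\theta$ is holomorphic, and let $\omega=e^{2A}$.

We shall use the following fact. Let $z_0\in\Gamma$ and $\delta\leq\min h$. Suppose that $H$ is harmonic and bounded by $M_0$ in $D\cap\{|z-z_0|<\delta\}$, and that $|H(z)-H(z_0)|\leq M_0(|z-z_0|/\delta)^{1/2}$ on the part of $\prt D$ in this disc. Comparison with $\Re(\ii(z-z_0)/\delta)^{1/2}$ and the interior gradient estimate give
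\begin{equation}\label{bar}
|\nabla H(z_0-\ii d)|\leq CM_0(d\delta)^{-1/2}\qquad(0<d\leq\delta/2).
\end{equation}

{\bf Step 1}: {\em We prove that}
\begin{equation}\label{mono}
\omega(x,y')\leq C\omega(x,y)\qquad(0\leq y'\leq y\leq h(x)).
\end{equation}
Let $\delta(x)=\min\{x-P+\nu,\min h\}$. By \eqref{slope} and \eqref{unif}, and because $\rho'(r)$ varies only for $x-P\leq\nu$, the function $\theta$ satisfies the hypothesis of \eqref{bar} with $\delta=\delta(x)$ and $M_0=C\eps$. Together with the interior estimate, this gives
\begin{equation}\label{Theta}
|\Theta'(z)|\leq\frac{C\eps}d\min\left\{1,\left(d/\delta(x)\right)^{1/2}\right\}.
\end{equation}
The oscillation of $A$ on a vertical is thus at most $C\eps\log(1/\nu)$, which proves \eqref{mono} if $\nu\geq e^{-1/\eps}$.

Assume now that $a\geq0$. Since $x_2(c)=a$, we have
$$\kappa=(x_2-a)+a(1+\rho')\geq-C|z-c|^{1/2},$$
and so $\theta\leq C\eps|z-c|^{1/2}$ on $\Gamma$. The harmonic function $\Im(\ii(z-c))^{1/2}$ is nonnegative in $\Om$, vanishes on the piston and is comparable to $|z-c|^{1/2}$ on $\Gamma$. Hence $\theta\leq C\eps\Im(\ii(z-c))^{1/2}$ in $\Om$, with equality on the piston. Comparing normal derivatives there, we find
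$$A_y(P,y)=-\theta_x(P,y)\geq-C\eps\,(h(P)-y)^{-1/2}.$$
This proves \eqref{mono} for $x=P$. For the other verticals we use \eqref{Theta}. On the part where $d\leq x-P+\nu$, the oscillation of $A$ is $O(\eps)$. On the remaining part, horizontal integration gives $A(x,y)=A(P,y)+O(\eps)$. Thus \eqref{mono} holds for all $x$.

{\bf Step 2}: {\em A weighted estimate.} Let $w=\prt_z(u-\ii v)=u_x-\ii v_x$ and $F=we^{2\Theta}$. Then $F$ is holomorphic, and it is real on the walls and the bottom. By \eqref{lag2} with $j=1$,
$$\Im F=-\omega s_1\cos^2\theta=\omega(f+f^*)\quad\text{on }\Gamma,\qquad f^*=\frac{\eps a\rho''(r)r_1\cos^2\theta}b .$$
Here $|f|_\sharp\leq C\eps$ by \eqref{unif}. The function $f^*$ is supported in $r\leq1$, and $|f^*|_\sharp\leq C\eps\Lambda$ by \eqref{ri}. Both vanish at the walls.

Write $\Im F=H+H^*$, where $H$ and $H^*$ are harmonic, equal to $\omega f$ and $\omega f^*$ on $\Gamma$, and zero on the rest of $\prt\Om$. The harmonic functions
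$$\Re e^{2\Theta}\qquad\text{and}\qquad\Re\left[e^{2\Theta}\left(1+\ii(z-c)/\nu\right)^{-1/2}\right]$$
are comparable in $\Om$ to $\omega$ and to $\omega(1+|z-c|/\nu)^{-1/2}$. The maximum principle yields
$$|H|\leq C\eps\omega,\qquad|H^*|\leq C\eps\Lambda\omega\,(1+d/\nu)^{-1/2}.$$
By \eqref{Theta}, $\omega$ is comparable to $\omega(z)$ in the disc of centre $z$ and radius $d/2$, and $\omega(z)/\omega(z_0)=1+O((|z-z_0|/\nu)^{1/2})$ for $|z-z_0|\leq\nu$. After odd reflection we can therefore use the interior estimate for $d\geq\nu/2$, and \eqref{bar} with $\delta=\nu$ otherwise. We obtain
\begin{equation}\label{Fprime}
|F'|\leq\frac{C\eps\omega}d\left(\min\left\{1,\frac d\nu\right\}^{1/2}+\Lambda\min\left\{\frac\nu d,\frac d\nu\right\}^{1/2}\right).
\end{equation}

{\bf Step 3}: {\em Conclusion.} The harmonic function $v$ is bounded by $M\eps$ in $D$, so $|w|\leq C$ on the bottom. We integrate \eqref{Fprime} vertically from the bottom to $z$, divide by $\omega(z)$ and use \eqref{mono}. This gives
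$$|w(z)|\leq C+C\eps\log(1/\nu)+C\eps\Lambda,$$
and the last term can be absorbed.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Energy estimates}\label{s4}

\subsection{Higher material derivatives}

\begin{proposition}\label{high}
For every $j\geq1$, the quantity
\begin{equation}\label{Lj}
\|X_j\|_\infty+\|\nabla X_j\|_\sharp+\eps^{-1}|y_j|_\infty+\eps^{-1}|\prt_\tau y_j|_\infty
\end{equation}
is mild. Moreover, for small $\eps$ the solution extends smoothly to $t=T_*$.
\end{proposition}

\begin{proof}
We prove two statements by induction on $N\geq20$:
\begin{itemize}
\item[$(\mathrm A_N)$] $\|X_j\|_2$ is mild for $1\leq j\leq N$, and $|x_j|_2+\eps^{-1}|y_j|_2$ is mild for $1\leq j<N$;
\item[$(\mathrm B_N)$] the quantity \eqref{Lj} is mild for $1\leq j\leq N-6$.
\end{itemize}
For $N=20$ they follow from \eqref{H}, \eqref{unif} and \eqref{ell2} with $m$ large. Assume that they hold for some $N$. Since $N/2+3\leq N-6$, every factor with index at most $N/2+3$ can be estimated in $L^\infty$. We write $R_\Om$ and $R_\Gamma$ for functions such that $\|R_\Om\|_2$ and $|R_\Gamma|_2$ are mild.

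In each product of $\mathcal P_j$, $j\leq N$, at most one index exceeds $N/2$. Hence \eqref{ell1} shows, by induction on $j$, that $\|\nabla X_j\|_2$ is mild for $j\leq N-2$, and that $\|\nabla X_{N-1}\|_2\leq C\|X_{N+1}\|_2+\cR$. By \eqref{divcurl},
\begin{equation}\label{divN}
\|\dv X_N\|_2+\|\curl X_N\|_2\leq\cR\,(1+\|X_{N+1}\|_2).
\end{equation}

{\bf Step 1}: {\em Corrected unknowns.} For $0\leq i\leq(N+1)/2$ let $c_i=\binom{N+1}i$, halved if $2i=N+1$. Let $\chi=(\pi-x)/(\pi-P)$. We define a vector field $Y=(Y^1,Y^2)$ by
$$Y^1\dd y-Y^2\dd x=\sum_ic_i\left(x_{N+1-i}\,\dd y_i-y_{N+1-i}\,\dd x_i-P^{(N+1-i)}\,\dd(\chi y_i)\right).$$
This form is closed by \eqref{lag1}, and its restriction to each wall and to the bottom vanishes. Thus $\dv Y=0$, and $Y$ is tangent to the solid boundary. Separating the terms $i=0$ and $i=1$, and using $D_t\nabla X_i=\nabla X_{i+1}-\nabla X_i\nabla U$, we get
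\begin{equation}\label{Y}
Y=X_{N+1}+R_\Om,\qquad D_tY=X_{N+2}+O(\Lambda|X_{N+1}|)+R_\Om .
\end{equation}
Let $S=|x_N|+\eps^{-1}|y_N|$ on $\Gamma$. By \eqref{lag2}, $|\prt_\tau y_1|\leq C\eps\Lambda$. Restricting the form to $\Gamma$ therefore gives
\begin{equation}\label{Yn}
\eps^{-1}Y\cdot n=\eps^{-1}X_{N+1}\cdot n+O(\Lambda S)+R_\Gamma .
\end{equation}

Next let $\Pi=p+y/\eps$, so that $\dd\Pi=-X_2\cdot\dd X$, and define
$$Q=\Pi_N+\sum_{N/2<i\leq N}\binom NiX_{N+2-i}\cdot X_i .$$
Then
$$\dd Q=-\sum_{0\leq i\leq N/2}\binom NiX_{N+2-i}\cdot\dd X_i+\sum_{N/2<i\leq N}\binom NiX_i\cdot\dd X_{N+2-i}.$$
In each term $\dd$ falls on a factor of low index. With \eqref{Y}, this yields
\begin{equation}\label{eq1}
D_tY+\nabla Q=O(\Lambda|Y|)+R_\Om .
\end{equation}
On $\Gamma$ we have $\Pi_j=y_j/\eps+D_t^jq$. We expand $D_t^jq=\nu D_t^j(a\rho(r))$, and in each product we attach the factor $\nu$ to the $r_i$ of highest index. This gives
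$$D_t^Nq=a\rho'x_N+R_\Gamma,\qquad D_t^{N+1}q=a\rho'x_{N+1}+O(\Lambda|x_N|)+R_\Gamma .$$
Using $e_2+\eps K=bn$, the bound $|X_3|\leq M$ and \eqref{Yn}, we deduce that on $\Gamma$
\begin{equation}\label{eq2}
Q=\frac b\eps X_N\cdot n+R_\Gamma,\qquad D_tQ=\frac b\eps Y\cdot n+O(\Lambda S)+R_\Gamma .
\end{equation}

{\bf Step 2}: {\em We prove $(\mathrm A_{N+1})$.} Let
$$\mathcal E=\|Y\|_2^2+\int_P^\pi\frac{Q^2}b\Big|_\Gamma\,\dd x .$$
For a function $f$ on $\Gamma$ we have $\frac{\dd}{\dd t}\int f\,\dd x=\int(D_tf+f\prt_\tau u)\,\dd x$. When we differentiate $\mathcal E$ using \eqref{eq1} and \eqref{eq2}, the two terms $\mp\frac2\eps\int QY\cdot n\,\dd x$ cancel. Hence
\begin{equation}\label{dE}
\mathcal E'\leq C_N\Lambda\left(\mathcal E+|S|_2^2\right)+\cR .
\end{equation}
By \eqref{eq2},
\begin{equation}\label{yN}
\eps^{-1}|y_N|_2\leq C(|Q|_2+|x_N|_2)+\cR .
\end{equation}
To estimate $x_N$, set $\xi=(\alpha,\beta)=(x_N-P^{(N)}\chi,\,y_N)$. We integrate over $\Om$ the Rellich identity
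$$\prt_y\left(y(\alpha^2-\beta^2)\right)-2\prt_x(y\alpha\beta)=\alpha^2-\beta^2-2y(\alpha\curl\xi+\beta\dv\xi).$$
Since $\alpha=0$ on the walls, the left-hand side gives $\int h(\alpha^2-\beta^2+2s\alpha\beta)|_\Gamma\,\dd x$. As $\|\xi\|_2$ is mild, \eqref{divN} and \eqref{Y} imply
$$|x_N|_2^2\leq C|y_N|_2^2+\cR(1+\|Y\|_2)\leq C|y_N|_2^2+\mathcal E+\cR .$$
The constants $C$ here and in \eqref{yN} do not depend on $N$. For small $\eps$ we conclude that $|S|_2^2\leq C\mathcal E+\cR$. So \eqref{dE} becomes $\mathcal E'\leq C_N\Lambda\mathcal E+\cR$, with $\mathcal E(0)=0$. By Proposition \ref{log}, $\mathcal E$ is mild, and $(\mathrm A_{N+1})$ follows.

{\bf Step 3}: {\em We prove $(\mathrm B_{N+1})$.} Estimate \eqref{ell1} with exponent $2$, and \eqref{sob} applied to $X_j$ and $B_j/\eps$, show that $\|X_j\|_m+\eps^{-1}|y_j|_m$ is mild for $j\leq N-1$ and every finite $m$. Estimate \eqref{ell1} with exponent $m$ then shows that $\|\nabla X_j\|_m+\eps^{-1}\|\nabla B_j\|_m$ is mild for $j\leq N-3$. By \eqref{sob}, so is $\|X_j\|_\sharp+\eps^{-1}|y_j|_\infty$. Finally, \eqref{ell2} with $m$ large gives the remaining bounds for $j\leq N-5$. This completes the induction.

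{\bf Step 4}: {\em Extension to $T_*$.} Fix $\eps$ and $\nu$, and repeat the induction with ``mild'' replaced by ``bounded on $[0,T_*)$''. The exponents $m=2$ and $m=4$ now suffice, and the absorptions require a smallness of $\eps$ which is independent of $N$. So every $X_j$ is bounded in $C^{1,1/2}$.

Suppose that every $X_j$ is bounded in $C^{k,1/2}$, for some $k\geq1$. By \eqref{slope}, so are $s$ and all the $s_j$. The same holds for the function $\Theta$ of Proposition \ref{log}, normalized to vanish at $(\pi,0)$. Put
$$F_j=e^{2\Theta}\prt_z(x_j-\ii y_j),\qquad W_j=\prt_{\bar z}(x_j-\ii y_j)=\tfrac12(\dv X_j-\ii\curl X_j).$$
Then $\prt_{\bar z}F_j=e^{2\Theta}\prt_zW_j$, the function $\Im F_j$ vanishes on the bottom, and on $\Gamma$
$$\Im F_j=-\omega\left(\Im W_j+(\prt_\tau y_j-s\prt_\tau x_j)\cos^2\theta\right).$$
If $X_i$ is bounded in $C^{k+1,1/2}$ for $i<j$, then $W_j$ and these boundary values are bounded in $C^{k,1/2}$, by \eqref{lag2} and \eqref{divcurl}. Schauder's estimate for the periodic Dirichlet problem bounds $\Im F_j$, and hence $F_j$, in $C^{k,1/2}$. Thus $X_j$ is bounded in $C^{k+1,1/2}$.

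By induction on $j$ and $k$, all space derivatives of $h$ and $U$ are bounded on $[0,T_*)$. By \eqref{ZCS} the same holds for the time derivatives, so the solution extends to $T_*$.
\end{proof}

\subsection{Relative energy}

By a \emph{reference flow} we mean a triple $(h,U,\varpi)$ of locally Lipschitz functions, where $U$ and $\varpi$ are defined for $P\leq x\leq\pi$ and all $y\geq0$. We require the kinematic and solid boundary conditions of \eqref{E}, and $\dv U=0$ in $\Om$. Its residual is
$$\mathbf r=D_tU+\nabla\varpi+\eps^{-1}e_2 .$$
Let $(\tilde h,\tilde U,\tilde p)$ be a solution of \eqref{E} or of $(E_{\tilde\nu})$, with domain $\tilde\Om$ and surface pressure $\tilde q$. Let $\tilde\varpi=\tilde p-\tilde q$, and let $\tilde C\geq1$ be such that $|\tilde\varpi|\leq\tilde C(\tilde h-y)/\eps$. We define
$$E=\frac1{2\eps}\int_{\tilde\Om}|\tilde U-U|^2+\frac1\eps\int(\mathbf 1_\Om-\mathbf 1_{\tilde\Om})\,\varpi .$$

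\begin{lemma}\label{rel}
Let $\Lambda_0(t)\geq1$. Assume that, for $y\leq\max\{h,\tilde h\}$,
$$\frac1C\leq\frac{\eps\varpi}{h-y}\leq C,\qquad|\nabla U|\leq\Lambda_0,\qquad|D_t\varpi|\leq\Lambda_0|\varpi| .$$
Then the second term of $E$ is comparable to $\int|(\tilde h-h)/\eps|^2\dd x$, and
\begin{equation}\label{relE}
E'\leq C\tilde C\Lambda_0E+\frac1\eps\int_{\tilde\Om}|\mathbf r+\tilde q_xe_1|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows by integration in $y$. The field $W=\tilde U-U$ is tangent to the solid boundary and satisfies, in $\tilde\Om$,
$$(\prt_t+\tilde U\cdot\nabla)W=\nabla\varpi-\nabla\tilde\varpi-(W\cdot\nabla)U-\mathbf r-\tilde q_xe_1 .$$
We multiply by $W$ and integrate. The transport formulas in $\tilde\Om$ and in $\Om$ give
$$\int_{\tilde\Om}W\cdot\nabla\varpi=-\frac{\dd}{\dd t}\int(\mathbf 1_\Om-\mathbf 1_{\tilde\Om})\varpi+\int(\mathbf 1_\Om-\mathbf 1_{\tilde\Om})D_t\varpi .$$
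Since $\tilde\varpi=0$ on $\tilde\Gamma$, we also have
$$\int_{\tilde\Om}W\cdot\nabla\tilde\varpi=\int_{\tilde\Om\setminus\Om}\tilde\varpi\dv U .$$
The last integral in each identity is bounded by $C\tilde C\Lambda_0\eps E$, and \eqref{relE} follows.
\end{proof}

We use two reference flows. The \emph{shallow water flow} is
$$h=\eps(1+\zeta),\qquad U=(\bar u,-y\bar u_x),\qquad\varpi=\frac{h-y}\eps+\frac{y^2-h^2}2\,\Xi,$$
where $\Xi=\bar u_{tx}+\bar u\bar u_{xx}-\bar u_x^2$. The last term is the Serre--Green--Naghdi pressure correction (see \cite{LannesBook}). Since $D_t(h-y)=-(h-y)\bar u_x$, the hypotheses of Lemma \ref{rel} hold for $y=O(\eps)$, with $\Lambda_0=C$. Since $D_tv=-y\Xi$, in that region
\begin{equation}\label{res1}
\mathbf r=\tfrac12\prt_x\left((y^2-h^2)\Xi\right)e_1=O(\eps^2).
\end{equation}

The \emph{$\nu$-flow} is obtained from a smooth solution of $(E_\nu)$ satisfying \eqref{H}. In $\Om$ we take $\varpi=p-q=(B-y)/\eps$. For $y>h$ we set
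$$U=U|_\Gamma,\qquad\varpi=b|_\Gamma\,(h-y)/\eps .$$
In $\Om$, the function $D_t\varpi=(B_1-y_1)/\eps$ vanishes on $\Gamma$ and has gradient $O(\Lambda/\eps)$. Above $\Gamma$ we have $D_t(h-y)=0$, so $D_t\varpi=y_3|_\Gamma(h-y)$. The hypotheses of Lemma \ref{rel} thus hold for all $y\geq0$, with $\Lambda_0=C\Lambda$. By \eqref{slope},
\begin{equation}\label{res2}
\mathbf r=-\left(q_x+(y-h)_+\,\prt_\tau y_2\right)e_1 .
\end{equation}

\begin{lemma}\label{comp}
Let $(\tilde h,\tilde U,\tilde p)$ be a smooth solution of $(E_{\tilde\nu})$ satisfying \eqref{H}, with $\tilde\nu$ admissible. Relative to the shallow water flow, $E\leq C\eps^4$. Relative to a $\nu$-flow with $\nu\geq\tilde\nu$ admissible, $E\leq\nu^{1/2}$ for small $\eps$.
\end{lemma}

\begin{proof}
We have $E(0)=0$, $\tilde C\leq C$ and $\eps^{-1}\int_{\tilde\Om}|\tilde q_x|^2\leq C\tilde\nu\leq C\eps^4$. The first claim follows from \eqref{relE} and \eqref{res1}. For both reference flows, $(\tilde h-h)/\eps$ is uniformly Lipschitz, so that
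\begin{equation}\label{hinf}
\eps^{-1}|\tilde h-h|_\infty\leq CE^{1/3}\qquad\text{if }E\leq1 .
\end{equation}
For the $\nu$-flow, \eqref{relE}, \eqref{res2} and \eqref{hinf} give
\begin{equation}\label{Enu}
E'\leq C\left(1+\eps\log(1/\nu)\right)E+C\nu+C\|\nabla X_2\|_\infty^2E^{4/3}.
\end{equation}
As long as $E\leq\nu^{1/2}$, the last term is at most $CE$, because $\|\nabla X_2\|_\infty$ is mild. Then $E\leq C\nu^{1-C\eps}<\nu^{1/2}$, and the second claim follows by continuity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main results}\label{s5}

We first remove the a priori assumption. In the shallow water flow, the horizontal motion of the particles does not depend on $\eps$, and $y/h$ is constant along particle paths. We can therefore fix $M$ such that, for all $\eps\leq1$, this flow satisfies
$$2/M\leq1+\zeta\leq M/2,\qquad\mathcal N\leq M-2\qquad\text{on }[0,T].$$

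\begin{proposition}\label{glob}
For small $\eps$ and every admissible $\nu$, the system $(E_\nu)$ has a smooth solution on $[0,T]$ which satisfies \eqref{H} and \eqref{rate}.
\end{proposition}

\begin{proof}
Let $\nu_k=2^{-k}\eps^4$. We consider two situations. In the first, $\tilde\nu=\nu=\nu_0$ and the reference is the shallow water flow. In the second, $\nu=\nu_k$, $\tilde\nu\in[\nu/2,\nu]$ is admissible, and the reference is a $\nu$-flow already constructed on $[0,T]$.

Take a maximal smooth solution of $(E_{\tilde\nu})$. Let $T_*\leq T$ be the supremum of the times up to which it exists and satisfies \eqref{H}. In both situations, Lemma \ref{comp} gives $E\leq\nu^{1/2}$ for $t<T_*$.

Let $X$ and $\tilde X$ be the two flow maps, defined on $\Om(0)$. The map $\tilde X$ preserves area, and the reference velocity is $C\Lambda_0$-Lipschitz on $[P,\pi]\times[0,M\eps]$. Hence
$$\frac{\dd}{\dd t}\|\tilde X-X\|_2\leq CE^{1/2}+C\Lambda_0\|\tilde X-X\|_2 .$$
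By Proposition \ref{log}, $\|\tilde X-X\|_2\leq\cR\nu^{1/4}$, and both maps have mild Lipschitz constants. Interpolation gives $\|\tilde X-X\|_\infty\leq\cR\nu^{1/8}$. On the top side of $\Om(0)$ we then have, by \eqref{hinf},
$$\eps^{-1}|\tilde y-y|\leq\eps^{-1}|\tilde h-h|_\infty+C|\tilde x-x|\leq\cR\nu^{1/8}.$$
The time derivatives of order $21$ of these two differences are mild, by Proposition \ref{high}. For each particle we apply the Landau--Kolmogorov inequality
$$\sup|f^{(j)}|\leq C(\sup|f|)^{1-j/21}(\sup|f^{(21)}|)^{j/21}$$
on the half-line $(-\infty,T_*)$. It yields, for small $\eps$,
$$\tilde{\mathcal N}\leq\mathcal N+\cR\nu^{1/168}\leq\mathcal N+\nu^{1/200}.$$

We choose $\eps$ so small that $\nu_0^{1/200}+\sum_{k\geq0}\nu_k^{1/200}\leq1$, and argue by induction on $k$. The increments add up to at most $1$, so $\tilde{\mathcal N}\leq M-1$. The first part of Lemma \ref{comp} and \eqref{hinf} give $\tilde h/\eps=1+\zeta+O(\eps^{4/3})$. By Proposition \ref{high} the solution extends to $T_*$, and all the inequalities in \eqref{H} are strict there. Proposition \ref{local} then forces $T_*=T$. Finally, \eqref{rate} follows from the bound $E\leq C\eps^4$.
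\end{proof}

Theorem \ref{main2} is the case $\nu=e^{-1/\eps}$ of this proposition. We next show that the sign condition is necessary. This does not require $\mu$ to be small.

\begin{proposition}\label{nec}
Let $\mu>0$ and assume \eqref{P}. If \eqref{E} has a regular solution on $[0,T]$, then $a\geq0$ on $[0,T]$. If moreover $\int_0^T\|\nabla U\|_\infty\dd t<\infty$, then $P=0$ on $[0,T]$.
\end{proposition}

\begin{proof}
Constants may now depend on the solution, but not on $t$. Formula \eqref{slope} for $s$ holds with $\kappa=x_2$. So $s$ and $s_1=D_ts$ are continuous, and uniformly $C^{1/2}$ in $x$. The contact point $c$ is a particle, and its slope is $s_c=-\eps a/b$ with $b>0$. The angle $\theta_c=\arctan s_c$ is a $C^1$ function of $t$, with $\theta_c(0)=0$ and $\theta_c'=s_1(c)\cos^2\theta_c$.

{\bf Step 1}: {\em The boundary condition near $c$.} Fix $t$. Let $\varphi_\delta(x)=x+\delta u^\delta(x)$ be the abscissa, at time $t+\delta$, of the surface particle which is above $x$ at time $t$. At time $t+\delta$, its height above the contact point is $\int_P^xs(t+\delta,\varphi_\delta)\,\dd\varphi_\delta$.

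Since $U$ is log-Lipschitz, $\varphi_\delta$ is bounded in $C^{9/10}$ and $u^\delta$ is bounded in $C^{4/5}$ for small $\delta$. Thus $u^\delta\to u|_\Gamma$ in $C^{3/4}$. Young's integral \cite{Young} is continuous on $C^{1/2}\times C^{3/4}$, and $\int_P^x(s-s_c)\,\dd u=O((x-P)^{5/4})$. Differentiating at $\delta=0$, we obtain on $\Gamma$
\begin{align*}
v-v(c)&=\int_P^xs_1\,\dd x+\int_P^xs\,\dd u\\
&=s_1(c)(x-P)+s_c\,(u-u(c))+O\left((x-P)^{5/4}\right).
\end{align*}
Let $R=|z-c|$ and consider the holomorphic function
$$f(z)=\frac{(u-\ii v)(z)-(u-\ii v)(c)}{z-c}.$$
It is real on the piston, and $|f|\leq C\log(2+1/R)$. On $\Gamma$ we have $z-c=Re^{\ii\theta_c}(1+O(R^{1/2}))$. The preceding expansion therefore gives
\begin{equation}\label{bc}
\Im(fe^{2\ii\theta_c})=-\theta_c'+O(R^{1/4})\qquad\text{on }\Gamma .
\end{equation}

{\bf Step 2}: {\em A differential inequality for the angle.} Let $\gamma=2\theta_c/(\pi/2+\theta_c)$. The function $(\ii(z-c))^\gamma$ is real on the piston, and equals $R^\gamma e^{2\ii\theta_c}(1+O(R^{1/2}))$ on $\Gamma$. Fix a small $R_2$, independent of $t$. We apply Cauchy's theorem to
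$$f(z)\,(\ii(z-c))^\gamma\,\frac{\dd z}{z-c}\qquad\text{in }\Om\cap\{R_1<R<R_2\},$$
and take imaginary parts. The piston does not contribute, and on $\Gamma$ we have $\dd z/(z-c)=(1+O(R^{1/2}))\,\dd R/R$. By \eqref{bc},
$$|\theta_c'|\int_{R_1}^{R_2}R^{\gamma-1}\dd R\leq C\Big(1+R_1^\gamma\sup_{R=R_1}|f|+\int_{R_1}^{R_2}R^{\gamma-3/4}\dd R\Big).$$

If $\theta_c>0$, letting $R_1\to0$ gives $|\theta_c'|\leq C\gamma\leq C\theta_c$. By Gronwall's lemma $\theta_c$ cannot become positive, which means that $a\geq0$.

If $\theta_c\leq0$ and $U(t)$ is Lipschitz, we divide by the integral on the left, which diverges as $R_1\to0$. In the limit we get $|\theta_c'|\leq C|\theta_c|\,\|\nabla U\|_\infty$. If this norm is integrable in time, then $\theta_c\equiv0$. Hence $a\equiv0$ and $P\equiv0$ on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{nec} gives the necessity of $P''\geq0$ and the last assertion of (iii). Assume from now on that $P''\geq0$, so that every $\nu\leq\eps^4$ is admissible. Fix a small $\eps$, and let $(h^\nu,U^\nu,p^\nu)$ be the solutions of Proposition \ref{glob}.

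{\bf Step 1}: {\em Passage to the limit.} By \eqref{H}, \eqref{sob} and \eqref{unif}, the functions $h^\nu$ and $p^\nu-q$ are Lipschitz in space and time, uniformly in $\nu$. For $j\leq3$, the fields $X_j^\nu$ are bounded in $C^{1/2}$ in space. They are also bounded in $W^{1,4}$ in space-time, because $\prt_tX_j=X_{j+1}-U\cdot\nabla X_j$.

Along a subsequence of $(\nu_k)$, all these functions therefore converge uniformly in the variables $(t,x,y/h^\nu)$. Since $q\to0$ uniformly, the limit $(h,U,p)$ is a solution of \eqref{E}. By the proof of Proposition \ref{glob}, the flow maps converge uniformly together with their first twenty time derivatives. Hence the limits of $X_2^\nu$ and $X_3^\nu$ are $D_tU$ and $D_t^2U$.

The estimate \eqref{rate} and the relation $b=1+O(\mu)$ on $\Gamma$ pass to the limit, with constants independent of $\mu$. This gives (ii) and the Taylor sign condition. The identity $h_x(t,P)=-\eps a/b$ then gives the first assertion of (iii).

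{\bf Step 2}: {\em The velocity is log-Lipschitz.} Constants may depend on $\eps$ from now on. Letting $\tilde\nu\to0$ in Lemma \ref{comp}, we see that the energy of $(h,U,p)$ relative to the $\nu$-flow satisfies
\begin{equation}\label{limE}
E\leq\nu^{1/2}\qquad(0<\nu\leq\eps^4,\ 0\leq t\leq T).
\end{equation}
The difference $U-U^\nu$ is thus $O(\nu^{1/4})$ in $L^2(\Om)$ and bounded in $C^{1/2}(\Om)$. By interpolation it is $O(\nu^{1/12})$ uniformly. Proposition \ref{log} now gives
$$|U(z)-U(z')|\leq C\nu^{1/12}+C|z-z'|\log(1/\nu).$$
For $z'$ close to $z$ we take $\nu=|z-z'|^{12}$. Thus the solution is regular.

{\bf Step 3}: {\em Uniqueness.} Let $(\tilde h,\tilde U,\tilde p)$ be any solution, and let $E$ be its energy relative to the $\nu$-flow. As $\tilde h$ and $\tilde p$ are Lipschitz, \eqref{hinf} and \eqref{Enu} hold with constants depending on this solution, but not on $\nu$ or $t$. By Proposition \ref{high} we may assume that $\|\nabla X_2^\nu\|_\infty^2\leq C\nu^{-1/12}$. Therefore
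$$E'\leq C_1\log(1/\nu)E+C_1\nu\qquad\text{as long as }E\leq\nu^{1/4}.$$
Suppose that $(\tilde h,\tilde U)=(h,U)$ at a time $t_0$. Then $E(t_0)\leq\nu^{1/2}$ by \eqref{limE}. For small $\nu$ it follows that $E\leq C\nu^{1/3}$ on $[t_0,t_0+1/(6C_1)]\cap[0,T]$. Letting $\nu\to0$, we find that the two solutions agree on this interval. Starting from $t_0=0$, finitely many such steps cover $[0,T]$, which proves (i).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For a piston which starts smoothly from rest and never decelerates, and for small $\mu$, we have solved the nonlinear wave maker problem without surface tension. The solution exists on any compact time interval on which the shallow water solution is smooth with positive depth, and the error of the shallow water model is $O(\mu)$. We have also shown that a decelerating piston admits no regular solution.

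Two questions remain open. Proposition \ref{nec} does not exclude solutions with a merely H\"older continuous velocity when the piston decelerates, and we do not know whether the solutions of Theorem \ref{main2} survive when the exponentially small pressure is removed. Moreover, Proposition \ref{log} relies on holomorphic functions and on flat walls, so that three dimensional basins will need another argument.

\end{document}
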